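\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\mathrm{cl}}

\title{Near-Exhaustive Lower Bounds for General Exact Satisfiability\\
in Depth-Bounded Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the General Exact Satisfiability problem G$i$XSAT, every clause is a
multiset of literals of which a prescribed number, at most $i$, must be true.
We show that for every $\varepsilon>0$ there is a $c>0$ such that, for all
$i\geq 1/c$ and $n\geq i/c$, some unsatisfiable G$i$XSAT formula with at most
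$n$ variables needs size $2^{(1-\varepsilon)n}$ in resolution of depth at most
$c\,i\,n$. This remains true if branches may be closed by linear programming.
The depth is optimal for these formulas up to the constant $c$: by linking
variables, one refutes them in depth $in/2$ and size $2^{i+1}3^{n/2}$.
It follows that the Strong Exponential Time Hypothesis holds for resolution of
depth $Cn$, for every constant $C$.
The method also separates regular from general resolution as strongly as the
number of variables permits. There are CNF formulas in $n$ variables, of slowly
growing width, which have resolution refutations of size $n^{1+o(1)}$, while
all their regular refutations have size $2^{n-o(n)}$.
The lower bounds are unconditional. They do not cover resolution of
unrestricted depth or algorithms which branch on links.
\end{abstract}

\section{Introduction}

The General Exact Satisfiability problem G$i$XSAT asks for an assignment which
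makes a prescribed number $j\leq i$ of literals true in each clause. Dahll\"of
\cite{D05} studied it as a way to model cardinality constraints. Hoi and Stephan
\cite{HS21} gave branching algorithms for $i=2,3,4$ with running times
$O(1.3674^n)$, $O(1.5687^n)$ and $O(1.6545^n)$, where $n$ is the number of
variables. They expected the complexity to grow with $i$, and they asked for
improvements which avoid ever larger case distinctions.

For algorithms in general, the situation has since changed. Building on the
refutation of the Exponential Time Hypothesis (see \cite{G26}), Chen, Jiang and
Zhu \cite{CJZ26} solve G$i$XSAT in time $2^{o(n)}$ for every fixed $i$. Their
method counts solutions using cancellation. It leaves open how far one can get
by branching and by learning from failed branches. The standard model for such
reasoning is resolution. One says that the Strong Exponential Time Hypothesis,
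SETH, holds for a kind of resolution if for every $\varepsilon>0$ there is a
$k$ such that some $k$-CNF formulas need refutations of size
$2^{(1-\varepsilon)n}$.

Pudl\'ak and Impagliazzo \cite{PI00} proved SETH for tree-like resolution. Beck
and Impagliazzo \cite{BI13} proved it for regular resolution, where no path
resolves a variable twice; for general resolution they obtained the base $3/2$
in place of $2$. Bonacina and Talebanfard \cite{BT17} allowed a small fraction
of the variables to repeat on each path. Efremenko and Itsykson \cite{EI25}
treated depth $n$, even for resolution over parities. As far as we know, no
bound of the form $2^{(1-\varepsilon)n}$ was available when a path may resolve
every variable many times.

In this paper, we prove such a bound for G$i$XSAT when a path may resolve every
variable $\Omega(i)$ times. For large $i$ and $n/i$, we construct formulas, with
repeated literals as permitted in \cite{HS21}, whose refutations of depth at
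most $c\,i\,n$ have size $2^{(1-\varepsilon)n}$ (Theorem~\ref{thm:lower}). Here
$c>0$ depends only on $\varepsilon$. A refutation may close a branch whenever
the linear relaxation is infeasible, or whenever a small constant fraction of
the clauses has no common solution. In particular, if an algorithm branches on
single variables and justifies its deductions in one of these two ways, then
the base of its running time cannot stay bounded away from $2$ as $i$ grows,
however many cases it distinguishes. The theorem also gives SETH for resolution
of depth $Cn$, for every constant $C$ (Corollary~\ref{cor:seth}).

The restriction on the depth cannot be dropped for these formulas. Hoi and
Stephan often branch into the three cases $x=y=1$, $x=y=0$ and $x=\neg y$. In
the last case the two variables are \emph{linked} and receive no value. On our
formulas, resolution can imitate this rule in depth $in/2$, and the size then
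falls to $2^{i+1}3^{n/2}$ (Theorem~\ref{thm:upper}). So the base drops from
almost $2$ to at most about $\sqrt3$ at depth $\Theta(in)$.

In addition, we show that for CNF formulas the drop can be as large as
possible. For all constants $\varepsilon$ and $C$, there are formulas of width
$O(\log\log n)$ which have refutations of size $n(\log n)^{O(1)}$, but need size
$2^{(1-\varepsilon)n}$ in depth $Cn$ (Theorem~\ref{thm:sep}). Regular
resolution may therefore be no better than exhaustive search on formulas with
almost linear proofs. The first exponential separation of regular and general
resolution is due to Alekhnovich, Johannsen, Pitassi and Urquhart
\cite{AJPU07}. It was improved to size $S$ against $2^{S/(\log S)^{O(1)}}$ in
\cite{U11,VEJN20}. Li and Zhong \cite{LZ26} recently proved a trade-off between
size and depth, even over parities, for formulas with resolution refutations of
polynomial size. It shows that polynomial size forces depth
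$\Omega(n^2/\log n)$. The new feature of Theorem~\ref{thm:sep} is the optimal
base $2$.

Several ingredients come from earlier work. Sparse linear forms modulo a prime,
and their encoding by sums of bits, follow \cite{BI13}. An adversary guided by a
fixed total assignment appears in \cite{BT17}, and counting the assignments
which arrive at a node goes back to Haken \cite{H85}. In
Section~\ref{sec:sep} we compress a formula by overlapping substitutions, an
idea of Razborov \cite{R16}. We add two things. The first is an adversary which
changes its assignment so rarely that it is still close to its starting point
after many passes over the variables. The second is an encoding of congruences
by exact clauses which needs no separate slack variables.

\section{Preliminaries}

Logarithms are binary and $H$ is the binary entropy function. For
$\eta\leq 1/2$, a set of size at most $s$ has at most $2^{H(\eta)s}$ subsets of
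size at most $\eta s$.

\subsection{Definitions}

\begin{definition}
An \emph{exact clause} is a multiset of literals together with a number, its
\emph{demand}. It is satisfied if the number of true literals, counted with
multiplicity, equals the demand. A G$i$XSAT formula is a list of exact clauses
with demands at most $i$.
\end{definition}

\noindent
For example, the clause $(x\vee x\vee y\vee z)$ with demand $2$ is the equation
$2x+y+z=2$. We call the clauses of a CNF formula \emph{disjunctions}.

\begin{definition}
A \emph{refutation} is a directed acyclic graph in which each node $u$ is
labelled by a partial assignment $\rho_u$. The root has the empty label. Every
inner node $u$ \emph{queries} a variable $x$ which $\rho_u$ does not assign, and
has children $u_0,u_1$ with $\rho_{u_e}\subseteq\rho_u\cup\{x=e\}$ for $e=0,1$.

For a CNF formula, the label of every leaf must falsify a disjunction. For a
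G$i$XSAT formula, the refutation has \emph{strength} $s$ if every leaf label
$\rho$ satisfies one of the following.
\begin{enumerate}
\item Some set of at most $s$ clauses has no common Boolean solution extending
$\rho$.
\item The equations of all the clauses have no common real solution in
$[0,1]^n$ extending $\rho$.
\end{enumerate}
\end{definition}

\noindent
This is resolution read from the conclusion towards the axioms: $\rho_u$ is the
smallest assignment falsifying the disjunction derived at $u$. For CNF
formulas, removing the implicit weakening steps increases neither the number of
nodes nor the length of the paths.

\begin{definition}
The \emph{size} of a refutation is its number of nodes. For a path from the
root, let $r_x$ be the number of times it queries $x$. The \emph{depth} is the
maximum of $\sum_x r_x$ over all paths, and the \emph{$k$-capped depth} is the
maximum of $\sum_x\min\{r_x,k\}$. The refutation is \emph{regular} if always
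$r_x\leq1$.
\end{definition}

\noindent
The capped depth is never larger than the depth. For example, if every path
repeats at most $\delta n$ variables, however often, then the $k$-capped depth
is at most $n+\delta kn$.

\subsection{Sparse linear forms}

For a vector $\lambda$ over the field $\F_p$, let $|\lambda|$ be its number of
nonzero entries. The next lemma is a variant of a construction in \cite{BI13}.

\begin{lemma}\label{lem:matrix}
For every $\eta\in(0,1/4)$ there are constants $K$ and $p_0$ with the following
property. Let $p\geq p_0$ be prime, let $N$ be sufficiently large in terms of
$p$, let $2N\leq M\leq N^2$ and put $L=\log(pM/N)$. Then there are an integer
$t$ with $N/(KL)\leq t\leq N$ and an $M\times N$ matrix $G$ over $\F_p$ such
that:
\begin{enumerate}
\item[(a)] every row has at most $KL$ nonzero entries, and every column at most
$KLM/N$;
\item[(b)] if $1\leq|\lambda|\leq t$, then $\lambda G\neq0$;
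\item[(c)] if $t<|\lambda|\leq2t$, then $|\lambda G|>(1-\eta)N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=16^{-1/\eta}$ and $p_0=2/q$, so that $L\geq8$. Put
$t=\lfloor N/(8L)\rfloor$, which is at least $N/(16L)$ for large $N$, and put
$D=\lceil(4M/t)\ln(2/q)\rceil=O_\eta(LM/N)$.

We begin with a random matrix with $4M$ rows. Each column is, independently, a
sum of $D$ independent terms $\gamma e_a$, where $e_a$ is a uniform unit vector
and $\gamma$ is uniform in $\F_p$. Fix $\lambda$ with $t<|\lambda|\leq2t$. The
$D$ positions chosen for a column all miss the support of $\lambda$ with
probability at most $e^{-Dt/(4M)}\leq q/2$. Otherwise the corresponding entry of
$\lambda G$ is uniform. Hence the entries of $\lambda G$ are independent, and
each is zero with probability at most $q$. The probability of $\eta N$ or more
zeros is at most $2^Nq^{\eta N}=2^{-3N}$. The number of vectors $\lambda$ to
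consider is at most
\[
(2eMp/t)^{2t}\leq(32eL\,2^L)^{2t}\leq2^{6Lt}\leq2^N .
\]
So some matrix satisfies (c). Deleting rows preserves (c).

The matrix has at most $DN$ nonzero entries. We delete the rows with more than
$DN/(2M)=O_\eta(L)$ of them, and at least $2M$ rows remain. By (c), the vectors
$\lambda$ with $|\lambda|\leq t$ and $\lambda G=0$ are closed under addition, so
they form a subspace. Let $f$ be its dimension. It projects bijectively onto
some $f$ coordinates, so it contains a vector with at least $f$ nonzero entries,
and $f\leq t$. Deleting these $f$ rows gives (b). At least $2M-t\geq M$ rows
are left, and we keep $M$ of them.
\end{proof}

\begin{definition}
Let $G$ be as above and let $J$ be a set of at most $(1-\eta)N$ columns. Let
$W(J)$ be the set of all $\lambda$ such that $|\lambda|\leq t$ and $\lambda G$
vanishes outside $J$. Let $\cl(J)$ be the union of the supports of these
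$\lambda$. A vector $z\in\F_p^N$ \emph{agrees with} $\beta\in\F_p^M$ \emph{on}
$J$ if $\lambda Gz=\lambda\beta$ for all $\lambda\in W(J)$.
\end{definition}

\noindent
For example, if row $a$ vanishes outside $J$, then $e_a\in W(J)$. In that case
$a\in\cl(J)$, and agreement implies $(Gz)_a=\beta_a$. By (b), agreement on the
empty set always holds. Both $W(J)$ and $\cl(J)$ grow with $J$, so agreement on
$J$ implies agreement on its subsets.

\begin{lemma}\label{lem:extend}
Let $|J|\leq(1-\eta)N$. Then $W(J)$ is a subspace and $|\cl(J)|\leq2t$. If $z$
agrees with $\beta$ on $J$, then the following hold.
\begin{enumerate}
\item[(a)] If $j\notin J$ and $|J|+1\leq(1-\eta)N$, then $z_j$ can be changed so
that $z$ agrees with $\beta$ on $J\cup\{j\}$. The new value depends on $\beta$
only through its entries in $\cl(J\cup\{j\})$.
\item[(b)] For every set $I$ of at most $t$ rows, $z$ can be changed outside $J$
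so that $(Gz)_a=\beta_a$ for all $a\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum $\lambda$ of two members of $W(J)$ has $|\lambda|\leq2t$ and
$|\lambda G|\leq(1-\eta)N$. So $|\lambda|\leq t$ by Lemma~\ref{lem:matrix}(c),
and $W(J)$ is a subspace. A uniform member of it has on average
$(1-1/p)|\cl(J)|$ nonzero entries, whence $|\cl(J)|\leq2t$.

For (a), the linear map $\lambda\mapsto(\lambda G)_j$ on $W(J\cup\{j\})$ has
kernel $W(J)$. If this map is zero, nothing needs to change. Otherwise take
$\lambda_0$ outside the kernel and solve $\lambda_0Gz=\lambda_0\beta$ for $z_j$.
The equations for $W(J)$ do not involve $z_j$, and $\lambda_0$ together with
$W(J)$ spans $W(J\cup\{j\})$.

For (b), view the equations as a linear system in the entries of $z$ outside
$J$. If it had no solution, some $\lambda$ supported in $I$ would eliminate all
the unknowns and satisfy $\lambda Gz\neq\lambda\beta$. But such a $\lambda$ lies
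in $W(J)$.
\end{proof}

\section{Walking Through a Refutation}\label{sec:walk}

In this section, we give the argument common to both lower bounds. We first
arrange the variables in blocks, then describe a walk through a refutation, and
finally count the nodes at which the walk can stop.

\subsection{Blocks and groups}

Fix $\eta\in(0,1/4)$. There are $n=NT\ell$ variables, divided into $N$
\emph{blocks}. Each block consists of $T$ \emph{groups} of $\ell$ variables.
There are two further integer parameters $B,d\geq0$. We assume
\begin{equation}\label{eq:param}
N\geq1/\eta,\qquad d\leq\eta T,\qquad \ell\text{ is even},\qquad
\log(4\ell+4)\leq\eta\ell .
\end{equation}
Put $h=\lfloor\eta\ell/2\rfloor\geq\eta\ell/4$ and
$w=\lfloor(1-\eta)N\rfloor\geq\eta N$. An assignment is \emph{balanced} if it
has exactly $\ell/2$ ones in every group.

\begin{definition}
Let the total assignment $\alpha$ extend the partial assignment $\rho$. A
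\emph{free zero} is a variable which is $0$ in $\alpha$ and is not assigned by
$\rho$; \emph{free ones} are defined likewise. A group is \emph{open} if it has
at least $2h$ free zeros and at least $2h$ free ones. A block is \emph{loose} if
it has at least $d+1$ open groups.
\end{definition}

\noindent
For example, if $\alpha$ is balanced and $\rho$ is empty, then every block is
loose.

\subsection{Algorithm (Overview)}

The walk maintains a node $u$, a total assignment $\alpha$ extending $\rho_u$,
and a set $J$ of blocks. The words free, open and loose refer to the current
$\alpha$ and $\rho_u$. To \emph{repair} a block means to flip at most $B$ of its
free variables. Which ones are flipped is specified in each application.

\medskip
\noindent
Algorithm: Walk.\\
Input: A refutation and a balanced assignment $\alpha_0$.\\
Output: Success or failure.

\begin{enumerate}
\item Let $u$ be the root, $\alpha=\alpha_0$ and $J=\emptyset$. No variable is
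marked.
\item If $u$ is a leaf, then stop with failure.
\item Let $x$ be the variable queried at $u$, and let $j$ be its block. Replace
$u$ by its child $u_{\alpha(x)}$.
\item If $j\notin J$, then mark $x$. If, in this case, block $j$ now has $h$
marked variables, then repair it and add it to $J$.
\item If $|J|=w$, then a \emph{round} ends. In this case, stop with success if
fewer than $\eta N$ blocks of $J$ are loose, and otherwise remove all loose
blocks from $J$ and erase their marks.
\item Go to Line 2.
\end{enumerate}

\noindent
The set $J$ contains all blocks about which $\rho_u$ might know too much. In the
applications, the repairs keep these blocks consistent with the formula, and
this keeps the walk away from the leaves. Each repair flips only $B$ variables
and is preceded by $h$ queries. For large $\ell$, the assignment therefore moves
very slowly.

\subsection{Analysis of Algorithm}

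\begin{lemma}\label{lem:room}
The assignment $\alpha$ always extends $\rho_u$. Every block outside $J$,
including one which is about to be repaired, has $d+1$ groups each of which
contains at least $h$ free zeros and at least $h$ free ones.
\end{lemma}

\begin{proof}
Line 3 follows the value given by $\alpha$, and repairs flip only free
variables. This gives the first claim. A block outside $J$ was loose when it
last left $J$, or at the start if it has never been in $J$. Its values have not
changed since then. A variable which has ceased to be free since then was
queried, and so it is marked. At most $h$ variables of the block are marked.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that a refutation has $\ell$-capped depth at most
$\eta^2\ell n/(8(B+T))$. Suppose also that for every balanced $\alpha_0$ the
repairs can be chosen so that the walk succeeds. Then the refutation has size
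at least $2^{(1-5\eta-2H(\eta))n}$.
\end{lemma}

\begin{proof}
Fix a successful walk for each $\alpha_0$, and let it end with the pair
$(u,\alpha)$.

We first bound the distance between $\alpha$ and $\alpha_0$. Let $\kappa_j$ be
the sum of $\min\{r_x,\ell\}$ over the variables $x$ of block $j$, for the path
taken by the walk. There are two cases.
\begin{itemize}
\item At least $h/2$ variables of the block have $r_x\geq\ell$. Then
$\kappa_j\geq h\ell/2$, and the whole block has only $T\ell\leq2T\kappa_j/h$
variables.
\item Fewer than $h/2$ variables have $r_x\geq\ell$. Each repair is preceded by
the marking of $h$ distinct variables, and more than $h/2$ of these have
$r_x<\ell$. No query serves two repairs. So there are at most $2\kappa_j/h$
repairs and at most $2B\kappa_j/h$ flips in this block.
\end{itemize}
Summing over the blocks, $\alpha$ and $\alpha_0$ differ in at most
\[
\frac{2(B+T)}{h}\sum_j\kappa_j\leq
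\frac{8(B+T)}{\eta\ell}\cdot\frac{\eta^2\ell n}{8(B+T)}=\eta n
\]
positions. Hence each $\alpha$ arises from at most $2^{H(\eta)n}$ assignments
$\alpha_0$.

Next we fix $u$ and count the possible $\alpha$. On success, at most
$N-w+\eta N\leq3\eta N$ blocks are loose. So at most
$3\eta NT+dN\leq4\eta NT$ groups are open. There are at most $2^{NT}$ choices
for the set of open groups and at most $2^{4\eta n}$ choices for their values.
Every other group has fewer than $\eta\ell$ free zeros or fewer than $\eta\ell$
free ones. As $\rho_u$ is known, this leaves at most $2\cdot2^{H(\eta)\ell}$
choices for the group. In total there are at most
$4^{NT}2^{(4\eta+H(\eta))n}$ choices for $\alpha$.

There are at least $2^n/(\ell+1)^{NT}$ balanced assignments, and $NT=n/\ell$.
The number of nodes is therefore at least
\[
2^{(1-4\eta-2H(\eta))n}\,(4\ell+4)^{-n/\ell}\geq2^{(1-5\eta-2H(\eta))n}.
\qedhere
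\]
\end{proof}

\section{G$i$XSAT (Small Depth)}\label{sec:lower}

In this section, we turn an unsolvable system of congruences into exact
clauses. A congruence becomes an equation when a multiple of $p$ is added to
it. If these multiples were stored in a few extra variables, a refutation could
afford to remember all of them. We therefore spread them over the blocks
themselves.

\subsection{The formula}

Let $\varepsilon\in(0,1)$ and choose $\eta\in(0,1/4)$ with
$5\eta+2H(\eta)\leq\varepsilon/2$. We use Lemma~\ref{lem:matrix} with $M=2N$, so
that $L=\log(2p)$. Put
\[
d=\lceil2KL\rceil,\qquad T=\lceil d/\eta\rceil,\qquad Q=T!\,.
\]
As $T=O_\eta(\log p)$, we can fix a prime $p\geq p_0$ with $p>T$. Then $Q$ is
invertible modulo $p$. All these numbers depend only on $\varepsilon$.

For large $N$, let $G$ be the matrix of the lemma. Each row and each column has
at most $d$ nonzero entries. As $M>N$, there is a $b\in\F_p^M$ for which $Gz=b$
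has no solution. We represent the elements of $\F_p$ by $0,\ldots,p-1$. Row $a$
\emph{uses} block $j$ if $G_{aj}\neq0$. For each $j$, we give the rows $a$ which
use block $j$ distinct numbers $r(a,j)\in\{1,\ldots,d\}$.

Take $N$ blocks of $T$ groups of $\ell$ variables. Let $y_{j,g}$ be the number of
ones in group $g$ of block $j$, minus $\ell/2$. The \emph{moments} of block $j$
are
\[
v_{j,r}=\sum_{g=1}^Tg^r\,y_{j,g}\qquad(r=0,\ldots,d).
\]
The formula $\varphi_{N,\ell}$ has one clause for each row $a$, namely
\begin{equation}\label{eq:clause}
\sum_{j\text{ used by }a}\bigl(G_{aj}\,v_{j,0}+p\,v_{j,r(a,j)}\bigr)=Q\,b_a .
\end{equation}
This is an exact clause without negations. If row $a$ uses block $j$, then each
variable in group $g$ of that block occurs $G_{aj}+p\,g^{r(a,j)}\geq2$ times.
The demand is $Qb_a$ plus half the total number of occurrences. It is at most
$A\ell$, for a constant $A\geq T$ depending only on $\varepsilon$. It is also at
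least the number of distinct variables in the clause.

The formula is unsatisfiable. Indeed, reducing (\ref{eq:clause}) modulo $p$
shows that a solution would give $Gz=b$ with $z_j=Q^{-1}v_{j,0}$.

\subsection{Repairing a block}

\begin{lemma}\label{lem:moments}
There is an integer $B_0$, depending only on $\varepsilon$, with the following
property. Let $S\subseteq\{1,\ldots,T\}$ have $d+1$ elements, and let
$\delta_0,\ldots,\delta_d$ be real numbers with $|\delta_r|\leq2dp$. Then the
system $\sum_{g\in S}g^re_g=Q\delta_r$, for $r=0,\ldots,d$, has a solution with
all $|e_g|\leq B_0$. If the $\delta_r$ are integers, then so are the $e_g$.
\end{lemma}

\begin{proof}
The matrix of the system is a Vandermonde matrix. The entries of its inverse
are the coefficients of the polynomials
$\prod_{g'\in S\setminus\{g\}}(X-g')/(g-g')$. The denominator of such a
polynomial divides $(g-1)!\,(T-g)!$, and hence divides $Q$. The bound $B_0$
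exists since there are finitely many sets $S$.
\end{proof}

\noindent
Let $B=(d+1)B_0$. From now on, let $N$ and $\ell$ be so large that
(\ref{eq:param}) holds and $h\geq B_0$. By Lemmas~\ref{lem:room}
and~\ref{lem:moments}, the moments of a block outside $J$ can be shifted by any
vector $Q\delta$ with integer entries $|\delta_r|\leq2dp$. To do so, we flip
$|e_g|$ free zeros or free ones in each of $d+1$ groups, which makes at most $B$
flips. If $\delta$ is real, the same shift is obtained by giving these groups'
free variables values in $[0,1]$.

Write $z_j=v_{j,0}/Q$ and $s_a=\sum_{j\text{ used by }a}v_{j,r(a,j)}/Q$. Then
clause $a$ says that
\[
s_a=\sigma_a(z),\qquad\text{where}\qquad
\sigma_a(z)=\frac1p\Bigl(b_a-\sum_jG_{aj}z_j\Bigr).
\]
If all $z_j$ lie in $\{0,\ldots,p-1\}$, then $|\sigma_a(z)|\leq dp$. Moreover,
$\sigma_a(z)$ is an integer exactly if $(Gz)_a=b_a$ in $\F_p$. The walk
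maintains the following conditions.
\begin{enumerate}
\item[(I1)] Every $z_j$ lies in $\{0,\ldots,p-1\}$, and every $s_a$ is an
integer with $|s_a|\leq dp$.
\item[(I2)] The vector $z$ agrees with $b$ on $J$.
\item[(I3)] The assignment $\alpha$ satisfies every clause which uses only
blocks in $J$.
\end{enumerate}
They hold at the start, where all moments are zero and $J$ is empty; note that
$G$ has no zero row. They are preserved when blocks leave $J$.

To repair block $j$, we choose the new value of $z_j$ by
Lemma~\ref{lem:extend}(a). Now consider a row $a$ which uses $j$ and otherwise
only blocks in $J$. For the new $z$, agreement on $J\cup\{j\}$ shows that
$\sigma_a(z)$ is an integer. We shift $v_{j,r(a,j)}$ by $Q(\sigma_a(z)-s_a)$.
Different rows concern different moments, and all remaining moments stay as
they are. By (I1), the total shift is $Q\delta$ with integer entries
$|\delta_r|\leq2dp$, so it takes at most $B$ flips. Clauses which do not use $j$
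are unaffected. Hence (I1)--(I3) hold for $J\cup\{j\}$.

\subsection{Analysis}

We show that the walk never fails on a refutation of strength $t$. Consider any
execution of Line 2. We check that neither kind of leaf is possible.
\begin{enumerate}
\item Let $I$ be a set of at most $t$ clauses. By (I2) and
Lemma~\ref{lem:extend}(b), there is a $z'\in\{0,\ldots,p-1\}^N$ which equals $z$
on $J$ and makes $\sigma_a(z')$ an integer for all $a\in I$. For every
$j\notin J$, shift $v_{j,0}$ to $Qz'_j$. For every $a\in I$ which uses a block
outside $J$, pick one such block $j$ and shift $v_{j,r(a,j)}$ by
$Q(\sigma_a(z')-s_a)$. These shifts can be made by flipping free variables. The
resulting assignment extends $\rho_u$ and satisfies the clauses just treated.
It satisfies the other clauses of $I$ by (I3).
\item For the linear relaxation, keep $z$. For every clause $a$ which uses a
block outside $J$, pick one such block $j$ and shift $v_{j,r(a,j)}$ by the real
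number $Q(\sigma_a(z)-s_a)$. Together with (I3), this gives a solution of all
the equations which has values in $[0,1]$ and extends $\rho_u$.
\end{enumerate}
So $u$ is not a leaf. As the refutation is finite and acyclic, the walk succeeds
for every balanced $\alpha_0$.

It remains to choose the parameters. Given $i$ and $n$, let
\[
\ell=2\lfloor i/(2A)\rfloor,\qquad N=\lfloor n/(T\ell)\rfloor,\qquad
n_0=NT\ell .
\]
Let $c>0$ be sufficiently small in terms of $\varepsilon$, and assume
$i\geq1/c$ and $n\geq i/c$. Then $\ell\geq i/(2A)$ and
$T\ell\leq A\ell\leq i$, so $N\geq\lfloor1/c\rfloor$. Thus $\ell$ and $N$ are as
large as required, and $n_0\geq(1-\varepsilon/2)n$. The formula
$\varphi_{N,\ell}$ has demands at most $i$ and has $m=2N$ clauses. For small $c$
we also have
\[
t\geq\max\{1,cm\}\qquad\text{and}\qquad
c\,i\,n\leq\frac{\eta^2\ell n_0}{8(B+T)} .
\]
Since $\ell\leq i$, the $\ell$-capped depth is at most the $i$-capped depth.
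Lemma~\ref{lem:count} gives the size $2^{(1-\varepsilon/2)n_0}\geq
2^{(1-\varepsilon)n}$, and we have proved the following.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds
for all $i\geq1/c$ and $n\geq i/c$. There is an unsatisfiable G$i$XSAT formula
with at most $n$ variables and with $m$ clauses, each on at most $i$ distinct
variables, such that every refutation of strength $\max\{1,cm\}$ and $i$-capped
depth at most $c\,i\,n$ has size at least $2^{(1-\varepsilon)n}$. In particular,
this applies to every such refutation of depth at most $c\,i\,n$.
\end{theorem}

\noindent
An exact clause on at most $k$ distinct variables is equivalent to a $k$-CNF
formula in the same variables. A refutation of the resulting CNF formula is a
refutation of strength $1$ of the original one. Taking $i=k$ gives:

\begin{corollary}\label{cor:seth}
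For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all $k\geq1/c$
and $n\geq k/c$, some unsatisfiable $k$-CNF formula with at most $n$ variables
needs size $2^{(1-\varepsilon)n}$ in resolution of depth at most $c\,k\,n$. Hence
SETH holds for resolution of depth $Cn$, for every constant $C$.
\end{corollary}

\section{G$i$XSAT (Larger Depth)}\label{sec:upper}

In this section, we carry out the three-way branching of \cite{HS21} within
resolution. Split every group of $\varphi_{N,\ell}$ into pairs. The two
variables of a pair have the same multiplicity in every clause, so no clause
distinguishes the values $01$ and $10$ of a pair.

A \emph{pattern} $\pi$ gives each pair one of the symbols $00$, $11$ and $*$,
where $*$ stands for a link. For each pattern we create a node $u_\pi$. Its
label assigns the pairs with symbol $00$ or $11$ and leaves the others
unassigned. The root is the node whose pattern has $*$ everywhere.

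Complete the label of $u_\pi$ by giving every starred pair the value $01$. This
assignment violates some clause $C$. Below $u_\pi$, we query all variables of
$C$ which lie in starred pairs; if there are none, then $u_\pi$ is a leaf. For
each outcome of the queries there are two cases.
\begin{itemize}
\item Every queried pair has value $01$ or $10$. Then $C$ is violated, and we
have reached a leaf.
\item Some queried pair has value $00$ or $11$. Let $\pi'$ be $\pi$ with this
value in place of the star of one such pair. We direct the last edge to
$u_{\pi'}$, whose label is contained in the current assignment.
\end{itemize}
In the second case the number of stars decreases, so the graph is acyclic. A
path passes through at most $n/2$ of the query trees, each of depth at most
$i$. There are at most $3^{n/2}$ patterns, and each contributes fewer than
$2^{i+1}$ nodes. This gives:

\begin{theorem}\label{thm:upper}
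The formula constructed for Theorem~\ref{thm:lower} has a refutation of strength
$1$, depth at most $in/2$ and size at most $2^{i+1}3^{n/2}$. At each leaf, a
single clause is fully assigned and violated.
\end{theorem}

\begin{remark}\label{rem:xor}
The construction needs only that each constraint has at most $i$ variables and
is unchanged when the two variables of a pair are swapped. It therefore applies
whenever the variables of a formula are replaced by sums or parities of
disjoint sets of bits of even size. For formulas of bounded width obtained in
this way, general resolution has refutations of size $O(3^{n/2})$. So such
substitutions, which are the kind used in \cite{BI13,BT17}, cannot establish
SETH for general resolution.
\end{remark}

\section{CNF Formulas with Short Refutations}\label{sec:sep}

In this section, we apply the walk to formulas which are easy for general
resolution. We start from the pebbling formulas of Ben-Sasson, Impagliazzo and
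Wigderson.

\begin{fact}[\cite{BIW04}]\label{fact:biw}
For infinitely many $M$ there is an unsatisfiable CNF formula $\Psi$ of constant
width, with $M$ variables and $O(M)$ disjunctions, which has a resolution
refutation of size $O(M)$ and constant width, while every tree-like refutation
has size $2^{\Omega(M/\log M)}$.
\end{fact}

\noindent
A decision tree which reads an assignment until it has seen a falsified
disjunction is a tree-like refutation. For $\Psi$, every such tree therefore has
depth $\Omega(M/\log M)$.

\subsection{The formula}

Fix $\varepsilon\in(0,1)$ and $C\geq1$. Choose $\eta\in(0,1/4)$ with
$5\eta+2H(\eta)\leq\varepsilon$, and a prime $p\geq p_0$. We use the setting of
Section~\ref{sec:walk} with $T=1$, $d=0$ and $B=p$. Let $\ell$ be a constant
which satisfies (\ref{eq:param}) as well as $h\geq p$ and
$\ell\geq8C(p+1)/\eta^2$.

For a large $M$ from Fact~\ref{fact:biw}, put $N=\lfloor M/(\log M)^2\rfloor$
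and $n=N\ell$. Let $G$ be given by Lemma~\ref{lem:matrix}. Its rows have
$O(L)=O(\log\log n)$ nonzero entries. Let $z_j$ be the number of ones in block
$j$, modulo $p$. An assignment to the $n$ variables \emph{induces} an assignment
to the variables of $\Psi$, in which variable $a$ is true exactly if
$(Gz)_a\neq0$. For a set $U$ of variables of $\Psi$, let $X(U)$ be the union of
the blocks used by the rows in $U$.

The formula $\psi$ is defined as follows. Take a disjunction of $\Psi$, with
variable set $U$, and an assignment to $X(U)$ which induces values falsifying
it. For every such choice, $\psi$ contains the disjunction on all of $X(U)$
which excludes this assignment. So $\psi$ has width $O(\log\log n)$, and it has
$O(M)\cdot2^{O(\log\log n)}=n(\log n)^{O(1)}$ disjunctions.

\subsection{A short refutation}

Take the refutation of $\Psi$ of constant width. Let $\tau$ be the label of one
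of its nodes, with domain $U$. We create a node for each assignment to $X(U)$
which induces $\tau$. If the original node queries $a$, then we query the
variables of $X(\{a\})\setminus X(U)$. This determines the value of $a$, and we
pass to the node for the corresponding child whose label is contained in the
current assignment. If nothing needs to be queried, we use that node directly.
Leaves become leaves for $\psi$. Each original node costs $2^{O(\log\log n)}$
nodes, so the size is $n(\log n)^{O(1)}$.

\subsection{Analysis}

Consider a refutation of $\psi$ of depth at most $Cn$, and fix a balanced
$\alpha_0$. For $\beta\in\{0,1\}^M$, we run the walk so that $z$ always agrees
with $\beta$ on $J$. To repair block $j$, we \emph{read} the entries of $\beta$
in $\cl(J\cup\{j\})$ and determine the new $z_j$ by Lemma~\ref{lem:extend}(a).
We then flip at most $p-1$ free zeros, which exist by Lemma~\ref{lem:room}. All
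choices are made by a fixed rule. The walk is then a decision tree which reads
entries of $\beta$.

We bound the depth of this tree. Each repair is preceded by $h$ queries of its
own, so there are at most $Cn/h\leq4CN/\eta$ repairs. Every completed round
contains at least $\eta N$ repairs. Hence there are at most $1+4C/\eta^2$
rounds. Within a round $J$ only grows. So all entries read in the round lie in
one set $\cl(J)$, and there are at most $2t\leq2N$ of them. The tree therefore
has depth $O(N)=O(M/(\log M)^2)$.

Suppose that the walk fails for $\beta$. Then $\rho_u$ falsifies a disjunction
of $\psi$, which comes from a disjunction $E$ of $\Psi$ with some variable set
$U$. All variables of $X(U)$ are assigned by $\rho_u$, so their blocks lie in
$J$ by Lemma~\ref{lem:room}. For every $a\in U$ we thus have $a\in\cl(J)$ and
$(Gz)_a=\beta_a$. Hence the entries $\beta_a$ with $a\in U$ have been read, and
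they falsify $E$.

If the walk failed for every $\beta$, we would have a decision tree of depth
$O(M/(\log M)^2)$ which always finds a falsified disjunction of $\Psi$. For
large $M$, this contradicts Fact~\ref{fact:biw}. So for every balanced
$\alpha_0$ there is a $\beta$ for which the walk succeeds. By the choice of
$\ell$, we have $Cn\leq\eta^2\ell n/(8(B+T))$. Lemma~\ref{lem:count} now gives:

\begin{theorem}\label{thm:sep}
For all $\varepsilon\in(0,1)$ and $C\geq1$ and for infinitely many $n$, there is
a CNF formula over $n$ variables, of width $O(\log\log n)$ and with
$n(\log n)^{O(1)}$ disjunctions, which has a resolution refutation of size
$n(\log n)^{O(1)}$, while every resolution refutation of depth at most $Cn$ has
size at least $2^{(1-\varepsilon)n}$. The hidden constants depend on
$\varepsilon$ and $C$.
\end{theorem}

\noindent
Regular refutations have depth at most $n$. For each $s\geq2$, we take one
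formula for $\varepsilon=1/s$ and $C=1$, with $n$ so large that both the formula
and its short refutation have size at most $n^{1+1/s}$. This gives:

\begin{corollary}
For infinitely many $n$ there is a CNF formula over $n$ variables, of size
$n^{1+o(1)}$, which has a resolution refutation of size $n^{1+o(1)}$, while
every regular refutation has size at least $2^{n-o(n)}$.
\end{corollary}

\noindent
The base $2$ is optimal, since every unsatisfiable CNF formula has a regular
tree-like refutation with fewer than $2^{n+1}$ nodes.

\section{Summary and Future Work}

We showed that, for large $i$, G$i$XSAT needs nearly $2^n$ nodes in resolution
of depth up to $c\,i\,n$, even if linear programming is free. On the same
formulas, linking brings the size down to $2^{i+1}3^{n/2}$ at depth $in/2$. For
CNF formulas of slowly growing width, we showed that the step from linear to
unrestricted depth can turn almost exhaustive search into an almost linear
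proof.

We did not prove SETH for general resolution. By Remark~\ref{rem:xor}, this
would need formulas whose variables cannot be split into interchangeable pairs.
For formulas of bounded width with such pairs, the worst base is at most
$\sqrt3$, and it would be interesting to determine it.

Our lower bound for G$i$XSAT also does not apply to the algorithms of
\cite{HS21} themselves, as these branch on links. Nor does it apply to
algorithms which use Gaussian elimination modulo $p$, since this refutes
$\varphi_{N,\ell}$ in polynomial time. It remains open whether the best base of
algorithms which branch on both variables and links tends to $2$ as $i$ grows.

\end{document}
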